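# Communication Complexity of Distributed Sparse Learning: Conditioning and Similarity of the Local Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ machines hold smooth convex losses, each restricted strongly convex, whose average has an $s$-sparse minimizer in $\mathbb R^d$. We ask how fast they can converge with $\tilde O(s)$ bits per round in each direction. Let $\kappa$ be the local condition number. Let $\beta$ and $\beta_1$ bound the Hessian dissimilarity of all machines and of the master, relative to the strong convexity constant. Put $K_*=\max\{1,\min\{\sqrt\kappa,\beta,\beta_1^2\}\}$.

We give algorithms whose error bound halves every $O(K_*)$ rounds. They use shared randomness and local computation exponential in $s$, but no assumption on the iterates, the signal strength or the sparsity of gradients. If the sparse target is only approximately stationary, they converge to a floor set by the $\ell_\infty$ and $\ell_2$ norms of the gradient there. Conversely, if $m\ge3$ and $d\ge\mathrm{poly}(sK_*)$, every interactive protocol needs $\Omega(sK_*/\log^2(2sK_*))$ bits in total, even for strongly convex quadratics. For fixed $m$, the two bounds agree up to logarithmic factors.

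## I. Introduction

A basic task in distributed learning is to minimize
$$f(\theta)=\frac1m\sum_{j=1}^m f_j(\theta),\qquad \theta\in\mathbb R^d,$$
where only machine $j$ knows $f_j$. Machine 1 is the master, and each other machine has a link to it. When the target $\theta^*$ has $s\ll d$ nonzero entries, one would like messages of size about $s$ in both directions.

Ren and Haupt [1] pursued this goal by truncating the iterates and gradients of an approximate Newton method. They obtain geometric convergence with a truncation level independent of the condition number. However, their Assumption 3 postulates that the supports produced by the algorithm already capture most of the error. This leaves open what such short messages can achieve under assumptions on the losses alone.

We answer this question for locally restricted strongly convex losses, allowing shared randomness and unlimited local computation. The table gives the rounds needed for constant relative error when the losses are strongly convex and the minimizer is exactly sparse. The last column assumes fixed $m\ge3$, large $d$ and $\beta,\beta_1\ge1$.

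| Similarity assumed | Dense messages (known) | $\tilde O(s)$-bit messages |
|---|---|---|
| none | $O(\sqrt\kappa)$ | $\tilde\Theta(\sqrt\kappa)$ |
| all machines ($\beta_1=\beta$, $\kappa\ge\beta^2$) | $O(\sqrt\beta)$ | $\tilde\Theta(\beta)$ |
| master only ($\kappa\ge\beta_1^4$) | $O(\sqrt{\beta_1})$ | $\tilde\Theta(\beta_1^2)$ |

Without similarity, short messages therefore match the rate of dense accelerated gradient descent. With similarity, they provably cannot match dense approximate Newton methods. Moreover, a good Hessian at the master alone is quadratically worse than a good Hessian at every machine, although the known dense rates are the same.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. $\mathcal H_s$ keeps the $s$ entries of largest magnitude. $C$ and $c$ are positive absolute constants, and a tilde hides powers of the logarithm $\Lambda$ defined in Theorem 1. Information is measured in nats.

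### A. Related work

Approximate Newton methods were developed by Shamir et al. [2], Wang et al. [3] and Jordan et al. [4]. Arjevani and Shamir [5] proved round lower bounds of order $\sqrt\kappa$ and $\sqrt\beta$ for a structured class of dense methods. Kovalev et al. [6] attained the latter.

Acharya et al. [7] obtain communication logarithmic in $d$ for i.i.d. data with $\ell_q$-bounded features. Fonseca and Nadler [8] obtain sublinear communication under a signal strength condition. For an exactly sparse minimizer, zeroth-order hard thresholding [9] needs $s\,\mathrm{poly}(\kappa)$ scalars per link. As far as we know, the best count obtainable from published methods is $\tilde O(s\kappa)$, by feeding random directional derivatives to multistage mirror descent [10]. We reduce this to $\tilde O(s\sqrt\kappa)$ by using the curvature of each local loss. Statistical lower bounds such as [11] rely on sampling noise, whereas ours holds with $\nabla f(\theta^*)=0$.

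Our algorithms build on Douglas–Rachford splitting [12], whose dense $\sqrt\kappa$ rate is known [13], on shared linear sketches [14], [15], and on $p$-norm potentials [16]. The lower bound uses the Hellinger and Poincaré methods of [17], [18] and the direct sum argument of [19]. It also uses a simplified information odometer [20], for the same purpose as in [21].

## II. Algorithm

The local gradients $\nabla f_j(\theta^*)$ can be dense and large. The key observation is that machine $j$ can nevertheless list about $e^{\tilde O(s)}$ candidates for $\theta^*+\nabla f_j(\theta^*)/\lambda$, one for each sparse vector in a net. The lists differ between machines and are never sent. Each machine uses its own list to decode a common sketch.

Let $\|\theta^*\|\le R$, and fix an accuracy $\varepsilon\le R$ and a parameter $K\ge1$. With $\mu,\kappa,\tau$ as in Section III, set
$$\lambda=K\mu,\qquad T=\lceil C_1K\rceil,\qquad r_h(x)=4\tau\|x-\theta^h\|_1^2 .$$
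Let $\Theta$ be a net of the $s$-sparse vectors of norm at most $R$, made of such vectors, with mesh $c\varepsilon/(\kappa\sqrt s)$. Choose an integer $H=O(s\log(2d\kappa R/\varepsilon))$ with $|\Theta|\le e^H$, and let $b=24H$. Every exchange uses a fresh shared $b\times d$ matrix $\Phi$ with i.i.d. $N(0,1/b)$ entries.

For a set $\mathcal V$ of at most $e^H$ vectors, define
$$\Psi_{\mathcal V}(G)=\min_w\ \frac12\Big(\sum_{v\in\mathcal V\setminus\{0\}}\big|\langle w,v/\|v\|\rangle\big|^{2H}\Big)^{1/H}+\frac12\|G-w\|^2 .$$

Machine $j$ keeps an estimate $c_j$ of $\nabla f_j(\theta^*)$. Similarity is exploited through a **matching step**. The machines aggregate $\Phi\nabla f(\theta^h)$, and machine $j$ sets $c_j=\nabla f_j(\hat\theta_j)$, where
$$\hat\theta_j\in\arg\min_{\theta\in\Theta}\big\|\Phi\big(\nabla f_j(\theta)-\nabla f_j(\theta^h)+\nabla f(\theta^h)\big)\big\| .$$

**Algorithm 1 (every machine solves a subproblem).** Start with $\theta^0=0$ and $c_j=\nabla f_j(0)$. Stage $h=0,1,\dots$ is as follows.

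1. Optionally, refresh every $c_j$ by matching.
2. Machine $j$ sets $G_j=0$, $o_j=\theta^h+c_j/\lambda$ and $\mathcal V_j=\{\theta+\nabla f_j(\theta)/\lambda-o_j:\theta\in\Theta\}$.
3. Repeat $T$ times:
   - Machine $j$ computes $p_j=o_j+\nabla\Psi_{\mathcal V_j}(G_j)$ and $x_j=\arg\min_x\{f_j(x)+r_h(x)+\frac\lambda2\|x-p_j\|^2\}$.
   - It sends $\Phi(2x_j-p_j)$. The master returns $\Phi z$, where $z=\frac1m\sum_j(2x_j-p_j)$.
   - It updates $G_j\leftarrow G_j-\frac14\Phi^\top\Phi\rho_j$, where $\rho_j=x_j-z$.
4. Draw a machine and a round uniformly. That machine sends $\theta^{h+1}=\mathcal H_s(x_j)$ from that round to everyone, through the master. Every machine sets $c_j=\nabla f_j(x_j)$, using its own point from that round.

**Algorithm 2 (only the master solves a subproblem).** Start with $\theta^0=0$. Stage $h$ is as follows.

1. The master obtains $c_1$ by matching. Everyone sets $G=0$ and $\mathcal V=\Theta-\theta^h$.
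2. Repeat $T$ times:
   - Everyone computes $p=\theta^h+\nabla\Psi_{\mathcal V}(G)$, and machine $j$ sends $\Phi\nabla f_j(p)$.
   - The master computes $y=\arg\min_x\{f_1(x)-\langle c_1,x\rangle+r_h(x)+\frac\lambda2\|x-p\|^2\}$.
   - It broadcasts $\Phi\rho$, where $\rho=p-y+(c_1+\nabla f(p)-\nabla f_1(p))/\lambda$.
   - Everyone updates $G\leftarrow G-\frac14\Phi^\top\Phi\rho$.
3. The master broadcasts $\theta^{h+1}=\mathcal H_s(y)$ from a uniformly random round.

## III. Theoretical Analysis

### A. Main Theorems

**Assumption 1.** Each $f_j$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** For some $0<\mu\le L$ and $\tau=10^{-3}\mu/s$, all $j,x,y$ satisfy
$$\langle\nabla f_j(x)-\nabla f_j(y),x-y\rangle\ge\mu\|x-y\|^2-\tau\|x-y\|_1^2 .$$

**Assumption 3.** Every $\nabla(f_j-f)$ is $\delta$-Lipschitz, and $\nabla(f_1-f)$ is $\delta_1$-Lipschitz.

Assumption 3 always holds with $\delta=\delta_1=L$. Write
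$$\kappa=L/\mu,\quad \beta=\delta/\mu,\quad \beta_1=\delta_1/\mu,\quad K_*=\max\{1,\min\{\sqrt\kappa,\beta,\beta_1^2\}\}.$$

**Theorem 1.** Suppose Assumptions 1–3 hold and $K\ge C_0K_*$. Let $\theta^*$ be any $s$-sparse vector with $\|\theta^*\|\le R$, and let $\zeta=\nabla f(\theta^*)$. Run Algorithm 1 without matching, Algorithm 1 with matching, or Algorithm 2, according to whether $\sqrt\kappa$, $\beta$ or $\beta_1^2$ is smallest. Then
$$\mathbb E\|\theta^h-\theta^*\|^2\le C\kappa R^24^{-h}+\frac{C}{\mu^2}\Big(s\|\zeta\|_\infty^2+\frac{\|\zeta\|^2}{K}\Big)+\varepsilon^2 .$$
Each stage takes $O(K)$ rounds. In each round, each link carries $O(s\Lambda^2)$ bits in expectation, where
$$\Lambda=\log\frac{2md\kappa K\,(R+\max_j\|\nabla f_j(\theta^*)\|/\mu)}{\varepsilon}.$$

For the converse, a protocol may use public and private randomness, any number of rounds and unlimited computation.

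**Theorem 2.** Fix $\mu,L,\delta,\delta_1,R$. Let $m\ge3$ and $d\ge(2sK_*)^{C}$. Consider all inputs in which the $f_j$ are $\mu$-strongly convex quadratics satisfying Assumptions 1 and 3, and the minimizer $\theta^*$ of $f$ is $s$-sparse with norm $R$. Suppose that on every such input the master outputs $\hat\theta$ with $\|\hat\theta-\theta^*\|\le R/4$ with probability at least $2/3$. Then the worst-case total number of bits satisfies
$$B\ge \frac{c\,sK_*}{\log^2(2sK_*)} .$$
This remains true if all local Hessians are promised to agree entrywise within $\mu d^{-1/5}$, and $\|\nabla f_j(\theta^*)\|\le md^2\mu R$.

Taking $\zeta=0$ in Theorem 1, and applying Markov's inequality to the error and to the length, gives the following.

**Corollary 1.** For fixed $m\ge3$, the problem in Theorem 2, with its additional promises, has communication complexity $sK_*$ up to powers of $\log d$.

**Remark 1.** The contraction in [1], [3] comes from entrywise closeness of the Hessians. By Theorem 2, that property alone cannot give a rate independent of the condition number with $\tilde O(s)$-bit messages.

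### B. Sparse Linear Regression

Assumption 2 allows far fewer local samples than dimensions. Let machine $j$ hold $n$ independent samples $y=\langle x,\theta^*\rangle+\epsilon$, with $x\sim N(0,\Sigma_j)$ and independent noise $\epsilon\sim N(0,\sigma^2)$. Let $f_j$ be half its mean squared error. Assume $I\preceq\Sigma_j\preceq L_0I$, with diagonal entries at most $\sigma_X^2$.

**Corollary 2.** If $n\ge C\sigma_X^2s\log d$, the following holds with probability at least $1-Cme^{-cn}$ over the designs. For $\kappa=C(L_0+\sigma_X^2d/n)$ and $K\ge C_0\sqrt\kappa$, Algorithm 1 without matching satisfies
$$\mathbb E\|\theta^h-\theta^*\|^2\le C\kappa R^24^{-h}+C\sigma^2\sigma_X^2\,\frac{s\log d+d/K}{mn}+\varepsilon^2 .$$

*Proof.* By [22, Theorem 1], with the stated probability every local design satisfies
$$\|X_jv\|/\sqrt n\ge\tfrac14\|v\|-9\sigma_X\sqrt{\log(d)/n}\,\|v\|_1\quad\text{for all }v.$$
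This gives Assumption 2 with $\mu=1/32$. Gaussian concentration gives $\|X_j\|\le2\sqrt{nL_0}+\sigma_X\sqrt d$ and pooled column norms at most $2\sigma_X\sqrt{mn}$. Each $\zeta_i$ is then centered Gaussian with variance at most $4\sigma^2\sigma_X^2/(mn)$. Apply Theorem 1. ∎

The centralized rate thus costs $\tilde O(s\sqrt\kappa+d)$ bits per link. For lower bounds linear in $d$ at this accuracy, see [7], [11].

## IV. Proof of Theorem 1

Moving $\theta^*$ to the nearest point of $\Theta$ changes $\zeta$ by at most $c\mu\varepsilon/\sqrt s$. We may therefore assume $\theta^*\in\Theta$. We first treat messages as exact.

**Lemma 1.** Let $\Psi=\Psi_{\mathcal V}$, $G_1=0$ and $G_{t+1}=G_t-\frac14\Phi_t^\top\Phi_t\rho_t$, where $\rho_t$ is determined before $\Phi_t$ is drawn. For every $v\in\mathcal V$,
$$\sum_{t=1}^T\mathbb E\Big[\langle\rho_t,\nabla\Psi(G_t)-v\rangle-\tfrac14\|\rho_t\|^2\Big]\le4\|v\|^2 .$$

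*Proof.* As a Moreau envelope, $\Psi$ is convex with a 1-Lipschitz gradient. Also $\Psi\ge0$ and $\Psi(0)=0$. For nonzero $v\in\mathcal V$,
$$\Psi(G)\ge\tfrac14\langle G,v/\|v\|\rangle^2\ge\langle G,v\rangle-\|v\|^2. \tag{1}$$

Let $Z$ be standard Gaussian, $\hat v=v/\|v\|$ and $a_v=\langle w,\hat v\rangle$. Jensen's inequality, Gaussian hypercontractivity and Minkowski's inequality give
$$\mathbb E\Big(\sum_v|a_v+\nu\langle Z,\hat v\rangle|^{2H}\Big)^{1/H}\le\Big(\sum_v(a_v^2+2H\nu^2)^H\Big)^{1/H}\le\Big(\sum_va_v^{2H}\Big)^{1/H}+2eH\nu^2 .$$
Shifting the minimizing $w$ by $\nu Z$, we obtain
$$\mathbb E\Psi(G+\nu Z)\le\Psi(G)+3H\nu^2. \tag{2}$$

Write $\Phi^\top\Phi=b^{-1}\sum_kZ_kZ_k^\top$. For independent standard Gaussian vectors, $ZZ^\top-Z'Z'^\top$ has the law of $UV^\top+VU^\top$. Hence every convex $F$ satisfies
$$\mathbb EF(\Phi^\top\Phi\rho-\rho)\le\mathbb EF\Big(\tfrac1b\sum_k(U_kV_k^\top+V_kU_k^\top)\rho\Big)\le\mathbb EF\Big(\tfrac2b\sum_k\langle V_k,\rho\rangle U_k\Big).$$
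Given the $V_k$, the last argument is an isotropic Gaussian whose coordinate variance has mean $4\|\rho\|^2/b$. By (2), smoothness and $b=24H$,
$$\mathbb E\Psi(G-\tfrac14\Phi^\top\Phi\rho)\le\Psi(G)-\tfrac14\langle\nabla\Psi(G),\rho\rangle+\tfrac1{16}\|\rho\|^2 .$$
Now telescope $\Psi(G_t)-\langle G_t,v\rangle$ and use (1). ∎

Put $R_h=\|\theta^h-\theta^*\|$ and $\mathcal N=\mu^{-2}(s\|\zeta\|_\infty^2+\|\zeta\|^2/K)$. Within a stage, expectations are conditional on the earlier stages.

**Lemma 2.** If $\nabla(f_j-f)$ is $\delta'$-Lipschitz, matching gives
$$\mathbb E\|c_j-\nabla f_j(\theta^*)\|^2\le18(\delta'^2R_h^2+\|\zeta\|^2).$$

*Proof.* Let $w_\theta=\nabla f_j(\theta)-\nabla f_j(\theta^h)+\nabla f(\theta^h)$. Then $\|w_{\theta^*}\|\le\delta'R_h+\|\zeta\|$. Let $X$ be the maximum of $\|w_\theta\|/\|\Phi w_\theta\|$ over nonzero $w_\theta$ with $\theta\in\Theta$. For $k=6H$,
$$\mathbb E(b/\chi_b^2)^k=\prod_{i\le k}\frac{b}{b-2i}\le2^k,$$
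so $\mathbb EX^4\le(e^H2^k)^{2/k}\le6$. Since $\|w_{\hat\theta_j}\|\le X\|\Phi w_{\theta^*}\|$, Cauchy–Schwarz gives $\mathbb E\|w_{\hat\theta_j}\|^2\le4\|w_{\theta^*}\|^2$. Finally, $c_j-\nabla f_j(\theta^*)=w_{\hat\theta_j}-w_{\theta^*}$. ∎

We need two elementary bounds. First, $\|\mathcal H_s(x)-\theta^*\|\le2\|x-\theta^*\|$. Second, let $\Delta=x-\theta^*$ and $\xi\in\partial r_h(x)$. Since $\|\theta^h-\theta^*\|_1^2\le2sR_h^2$,
$$\langle\xi,\Delta\rangle\ge r_h(x)-r_h(\theta^*)\ge2\tau\|\Delta\|_1^2-16\tau sR_h^2 .$$
Adding $\langle\zeta,\Delta\rangle\ge-\tau\|\Delta\|_1^2-\|\zeta\|_\infty^2/(4\tau)$ yields
$$\langle\xi+\zeta,\Delta\rangle\ge\tau\|\Delta\|_1^2-\mu(0.016R_h^2+C\mathcal N). \tag{3}$$

### A. Algorithm 1

Bars denote averages over machines. Let $\Delta_j=x_j-\theta^*$, $\gamma_j=p_j-x_j$, $\gamma_j^*=\nabla f_j(\theta^*)/\lambda$ and $p_j^*=\theta^*+\gamma_j^*$. Optimality gives $\lambda\gamma_j=\nabla f_j(x_j)+\xi_j$ with $\xi_j\in\partial r_h(x_j)$.

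Since $\rho_j=\Delta_j-\bar\Delta+\bar\gamma$, expansion gives
$$\overline{\langle\rho_j,p_j-p_j^*\rangle}=\overline{\|\rho_j\|^2}+\overline{\langle\gamma_j-\gamma_j^*+\zeta/\lambda,\Delta_j\rangle}-\langle\bar\gamma,\zeta\rangle/\lambda .$$
Define
$$M_j=\mu^{-1}\big(\langle\nabla f_j(x_j)-\nabla f_j(\theta^*),\Delta_j\rangle+\tau\|\Delta_j\|_1^2\big).$$
Using $\|\bar\gamma\|^2\le\overline{\|\rho_j\|^2}$ and (3),
$$K\,\overline{\langle\rho_j,p_j-p_j^*\rangle}\ge\tfrac K2\overline{\|\rho_j\|^2}+\bar M-0.016R_h^2-C\mathcal N .$$

Let $E_h^2=\lambda^{-2}\,\overline{\|c_j-\nabla f_j(\theta^*)\|^2}$, with the $c_j$ used in step 2. Apply Lemma 1 at each machine with $v=p_j^*-o_j$. At a uniformly random round,
$$\mathbb E\Big[\bar M+\tfrac K4\overline{\|\rho_j\|^2}\Big]\le\frac{8K}T(R_h^2+\mathbb EE_h^2)+0.016R_h^2+C\mathcal N. \tag{4}$$
Assumption 2 gives $M_j\ge\|\Delta_j\|^2$, so $\mathbb ER_{h+1}^2\le4\mathbb E\bar M$.

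*Without matching, when $K\ge\sqrt\kappa$.* Cocoercivity gives $\|\nabla f_j(x_j)-\nabla f_j(\theta^*)\|^2\le L\mu M_j$. Hence $\mathbb EE_{h+1}^2\le\mathbb E\bar M$. For large $C_1$, (4) implies
$$\mathbb E[R_{h+1}^2+E_{h+1}^2]\le\tfrac14(R_h^2+E_h^2)+C\mathcal N .$$
Initially $R_0^2+E_0^2\le2\kappa R^2$.

*With matching, when $K\ge\beta$.* Lemma 2 gives $\mathbb EE_h^2\le18(R_h^2+\mathcal N)$. So (4) implies $\mathbb ER_{h+1}^2\le\frac14R_h^2+C\mathcal N$.

### B. Algorithm 2

Let $f_0=f-f_1$, $\Delta=y-\theta^*$, $w=p-y$ and $e=c_1+\nabla f_0(p)$. Then $\rho=w+e/\lambda$, so
$$\langle\rho,w\rangle=\tfrac12\big(\|\rho\|^2+\|w\|^2-\|e\|^2/\lambda^2\big).$$
Since $\nabla f_0(\theta^*)=\zeta-\nabla f_1(\theta^*)$,
$$\|e\|^2\le4\big(\|c_1-\nabla f_1(\theta^*)\|^2+\|\zeta\|^2+\delta_1^2\|w\|^2+\delta_1^2\|\Delta\|^2\big).$$
Optimality of $y$ gives $\lambda\rho=\nabla f(y)+\xi+\nabla f_0(p)-\nabla f_0(y)$ with $\xi\in\partial r_h(y)$. By Assumption 2 and (3),
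$$K\langle\rho,\Delta\rangle\ge\|\Delta\|^2-\beta_1\|w\|\|\Delta\|-0.016R_h^2-C\mathcal N .$$

Use $\beta_1\|w\|\|\Delta\|\le\frac14\|\Delta\|^2+\beta_1^2\|w\|^2$ and $K\ge C_0\max\{1,\beta_1^2\}$. The three displays combine to
$$K\langle\rho,p-\theta^*\rangle\ge\tfrac K2\|\rho\|^2+\tfrac12\|\Delta\|^2-\frac{2\|c_1-\nabla f_1(\theta^*)\|^2}{K\mu^2}-0.016R_h^2-C\mathcal N .$$
Lemmas 1 and 2 now give, at a uniformly random round,
$$\mathbb E\big[\tfrac12\|\Delta\|^2+\tfrac K4\|\rho\|^2\big]\le\Big(\frac{4K}T+\frac{36\beta_1^2}K+0.016\Big)R_h^2+C\mathcal N. \tag{5}$$
Thus $\mathbb ER_{h+1}^2\le\frac14R_h^2+C\mathcal N$. Iterating the relevant recursion proves the error bound in each case.

### C. Finite precision

Divide gradient sketches by $\lambda$. Round every transmitted number, independently and without bias, to a multiple of $q$.

By smoothness of $\Psi$, this adds $O(dq^2)$ per step in Lemma 1. It adds $O(\lambda^2bq^2)$ in Lemma 2 and $O(sq^2)$ to $R_{h+1}^2$. Each recursion therefore gains $O(K(d+b)q^2)$. Choose $q$ so that this is $c\varepsilon^2$.

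Inequalities (4) and (5) also bound the second moments of all residuals, and hence of all $G_j$. Moreover, $\|\nabla\Psi(G)\|\le\|G\|$ and proximal maps are nonexpansive. Every transmitted integer thus has second moment $e^{O(\Lambda)}$. A prefix code for the integers uses $O(\Lambda)$ expected bits for each, and a round has $O(s\Lambda)$ integers per link. ∎

## V. Proof of Theorem 2

In the hard instance, each support position is hidden twice. Its signal in the linear term is buried in dense noise. That noise is one column of the Hessian, hidden among many similar columns.

### A. Tools

For a two-party protocol with transcript $\Pi$, the *information cost* under an input law is $I(Y;\Pi|X)+I(X;\Pi|Y)$. Public coins are always conditioned on. We view $\sqrt P$ as a unit vector, and variances of vectors use the squared norm. We use four standard facts.

- **(F1)** $\mathrm{TV}(P,Q)^2\le\|\sqrt P-\sqrt Q\|^2\le \mathrm{KL}(P\|Q)\le(2+\log\max\frac PQ)\|\sqrt P-\sqrt Q\|^2$. For the last inequality see [23].
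- **(F2)** [17] With private coins, transcript laws factor as $\Pi_{x,y}(\pi)=p(\pi;x)q(\pi;y)$. Both $\|\sqrt{\Pi_{x,y}}-\sqrt{\Pi_{x',y}}\|^2$ and $\|\sqrt{\Pi_{x,y}}-\sqrt{\Pi_{x,y'}}\|^2$ are at most $2\|\sqrt{\Pi_{x,y}}-\sqrt{\Pi_{x',y'}}\|^2$.
- **(F3)** [19] For independent pairs $(X_i,Y_i)$ and $D_i=(X_{>i},Y_{<i})$,
$$\sum_i\big[I(Y_i;\Pi|X_i,D_i)+I(X_i;\Pi|Y_i,D_i)\big]\le I(Y;\Pi|X)+I(X;\Pi|Y).$$
Given $D_i$, the players can sample $X_{<i}$ and $Y_{>i}$ privately.
- **(F4)** [24], [25] Let $g,g'$ be jointly Gaussian vectors with squared canonical correlations at most $\varrho$. Then $\mathrm{Var}\,\mathbb E[\varphi(g)|g']\le\varrho\,\mathrm{Var}\,\varphi(g)$. Also $I(g;\Pi)\le\varrho I(g';\Pi)$ for every Markov chain $g-g'-\Pi$.

The next lemma extends an information bound from one input law to all input laws.

**Lemma 3.** Suppose a protocol has length $B\ge4$ and information cost at most $I$ under a law $P$. Then there is a protocol of length at most $2B^2$ that simulates it and aborts with probability at most $1/20$ under $P$. Its information cost under every law is at most $C(I+\log B)\log^2B$.

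*Proof.* At a given step, let $p$ be the probability that the speaker sends 1, given her input and the history. Let $q_0$ be the corresponding probability under $P$, given the listener's input and the history. Extend $q_0$ arbitrarily to all inputs, and put $q=(1-2/B)q_0+1/B$.

Write $\mathsf h(p,q)$ for the squared distance between the square roots of the two Bernoulli laws. The information cost under $P$ equals $\mathbb E_P\sum\mathrm{KL}(p\|q_0)$, summed over the steps. Hence
$$\mathbb E_P\sum\mathsf h(p,q)\le2I+4 .$$

Set $t=2\log B$. At each step, publicly draw $M\in\{1,\dots,B\}$ with $\Pr(M\ge k)=1/k$. The speaker sends $M$ independent Bernoulli$(p)$ bits, and the first serves as the original bit. If their mean is $\hat p$, the listener raises a flag when $M\mathsf h(\hat p,q)>4t$.

By the Chernoff bound, $M\mathsf h(\hat p,p)\le t$ except with probability $2/B^2$. Outside that exception, a flag implies $M\mathsf h(p,q)>t$, and $M\mathsf h(p,q)>9t$ implies a flag. Therefore, for any inputs and history,
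$$\Pr(\text{flag})\le\frac{\mathsf h(p,q)}t+\frac2{B^2},\qquad \mathsf h(p,q)\le22t\Pr(\text{flag})+\frac{9t}B .$$
Abort at flag number $F=\lceil20((2I+4)/t+1)\rceil$. The first inequality bounds the abort probability under $P$ by $1/20$. The second shows that on every input, the executed steps satisfy
$$\mathbb E\sum\mathsf h(p,q)\le22tF+9t\le C(I+\log B).$$

Under any input law, $I(Y;\Pi|X)$ is at most the expected divergence of the transcript law from any reference law depending only on $X$. Take the reference in which Alice acts truthfully, Bob's samples are Bernoulli$(q)$, and Bob's flags are Bernoulli$(1/B)$. By the chain rule, (F1) and $\mathbb EM\le1+\log B$, the divergence is at most
$$(2+\log B)^2\,\mathbb E\sum\mathsf h(p,q)+F\log B+2 .$$
The other term is symmetric. ∎

### B. The hard instances

Rescale so that $\mu=1/2$ and $R=\sqrt s$. Use $s$ blocks of size $N=\lfloor d/s\rfloor$, and give any leftover coordinate the loss $\mu\theta_i^2/2$. The minimizer will have one entry equal to 1 in each block. If $\|\hat\theta-\theta^*\|\le R/4$, the largest entry of $\hat\theta$ is correctly placed in at least $7s/8$ blocks, since each mistake costs squared error at least $1/2$.

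First let all Hessians be $\mu I$, and let only one worker have a linear term. Each output is acceptable for at most $2^sN^{s/8}$ of the $N^s$ targets. Counting transcripts gives
$$B\ge\tfrac12s\log_2N. \tag{6}$$
This settles bounded $K_*$. From now on put $K=K_*/64\ge2$, and assume $B\le sK$, since otherwise we are done.

Let $\ell=\lfloor N^{1/4}\rfloor$. The assumption on $d$ ensures $\ell\ge K^2$ and $\ell^3\le N/K$. Set
$$\sigma_k=1+\frac{k(K-1)}{\ell}\ \ (0\le k\le\ell),\qquad a=\frac1{24\sqrt N},\qquad m'=\Big\lfloor\frac{m-1}2\Big\rfloor,\qquad\gamma=\frac m{m'}\le4 .$$
The blocks are independent, and each has the following law $P$.

1. Consider the path of pairs $e_0=(0,0)$, $e_1=(0,1)$, $e_2=(1,1),\dots,e_{2\ell}=(\ell,\ell)$. Draw levels $(x_i,y_i)$ independently for $i\le N$, giving $e_{2\ell}$ probability $1/2$ and every other pair probability $1/(4\ell)$. Draw $J$ uniformly and reset $(x_J,y_J)=e_0$. Let $S_x=\mathrm{diag}(\sigma_{x_i})$ and $S_y=\mathrm{diag}(\sigma_{y_i})$.
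2. Draw independent symmetric matrices $W,Z^A,Z^B$ with i.i.d. standard Gaussian entries on and above the diagonal. Set $G^A=W+Z^A/\sqrt K$ and $G^B=-W+Z^B/\sqrt K$.
3. Let $g^A,g^B$ be their $J$-th columns, and set $r=a(S_x+I)g^A+a(S_y+I)g^B$.
4. With $D=10^3d$, draw $u$ uniformly from $(\mathbb R/D\mathbb Z)^N$. Set $v=r+\gamma\mathbf 1_J-u$ modulo $D$, where $\mathbf 1_J$ is the $J$-th unit vector.

Alice holds $U=(x,u)$ and $G^A$. Bob holds $V=(y,v)$ and $G^B$. They form
$$A^A=S_x^2+a(S_xG^A+G^AS_x),\qquad A^B=S_y^2+a(S_yG^B+G^BS_y).$$
Represent $u$ in $[0,D)^N$ and $v$ in $(-D,0]^N$. Bob simulates $m'$ workers with block loss $\frac12\theta^\top A^B\theta-\langle v,\theta\rangle$. Alice simulates $m'$ workers with $\frac12\theta^\top A^A\theta-\langle u,\theta\rangle$. She also simulates the remaining machines, including the master, with $\frac12\theta^\top S_x^2\theta$.

With probability at least $0.95$, the following hold in every block:

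- $W,Z^A,Z^B$ have norm at most $3\sqrt N$ and entries $O(\sqrt{\log d})$.
- $u+v=r+\gamma\mathbf 1_J$ over the reals. This fails in some block with probability at most $5d/D$.

On this event the input is admissible. Indeed, $(A^A+A^B)\mathbf 1_J=2\cdot\mathbf 1_J+r$, so the block minimizer is exactly $\mathbf 1_J$. For either player, $|2a\,z^\top SGz|\le\frac12\|Sz\|^2$, so every Hessian lies between $\frac12I$ and $\frac32K^2I$. Also $\|S_x-S_y\|\le1/K$ and $\|S_x^2-S_y^2\|\le2$. Thus any two Hessians differ by at most $K+2$. The master's Hessian differs from the average by at most
$$2+2a\|S_xG^A+S_yG^B\|\le3+\sqrt K,$$
because $W$ nearly cancels.

The instance therefore has $\sqrt\kappa,\beta,\beta_1^2\le64K=K_*$. Entrywise differences are $O(K^2/\ell+K\sqrt{\log(d)/N})\le\mu d^{-1/5}$. Local gradients at $\theta^*$ have norm $O(D\sqrt d)$, as promised.

### C. One block

**Lemma 4.** Suppose a protocol for one block has length $B'\le C(sK)^2$ and information cost at most $I'\le cK$ under every law. Then any guess computed from its transcript equals $J$ with probability at most $1/4$ under $P$.

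*Proof.* Define two auxiliary laws. Under $Q_1$, the pair $(g^A,g^B)$ in step 3 is a fresh copy of a column pair, independent of the matrices. Under $Q_0$, the signal $\gamma\mathbf 1_J$ is removed as well.

Let $Q_\otimes$ be $Q_0$ without the reset of level $J$. Under $Q_\otimes$, the pairs $(U_i,V_i)$ are i.i.d. and $J$ is independent of the inputs. Moreover,
$$Q_0\le4\ell\,Q_\otimes. \tag{7}$$
Write $\mathcal G=(W,G^A,G^B)$ and $\vartheta=C\sqrt{I'/K}$.

*Step 1: the signal is hidden.* We claim that the laws of $(J,\mathcal G,U,\Pi)$ under $Q_0$ and $Q_1$ are within $\vartheta$ in total variation. The same holds with $V$ in place of $U$.

Work under $Q_\otimes$. Fix $j$, and condition on $\mathcal G,U_{>j},V_{<j}$. Let $\varphi(U_j,V_j)$ be the square root of the transcript law, and put
$$\mathcal E=\mathbb E\,\mathrm{Var}(\varphi|U_j)+\mathbb E\,\mathrm{Var}(\varphi|V_j).$$
By (F1) and (F3), the mean of $\mathcal E$ over $j$ and the conditioning is at most $I'/N$.

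The shift $\mathsf S:(u_j,v_j)\mapsto(u_j-\gamma,v_j+\gamma)$ preserves the coordinate law and commutes with both conditional expectations. So the analogue of $\mathcal E$ for $\psi=\varphi\circ\mathsf S-\varphi$ is at most $4\mathcal E$. Let
$$\nu_k^2=\mathbb E\big[\|\psi\|^2\,\big|\,(x_j,y_j)=e_k\big].$$

Consecutive pairs $e_k,e_{k+1}$ share one player's level, say Alice's. Since $u_j$ is uniform given either pair, $\mathbb E[\psi|U_j]$ has the same $L^2$ norm given either pair. Both $\nu_k$ and $\nu_{k+1}$ are within $\sqrt{16\ell\mathcal E}$ of that norm. Hence
$$\nu_0\le\nu_{2\ell}+16\ell^{3/2}\sqrt{\mathcal E}.$$

Given $e_{2\ell}$, we have $r_j\sim N(0,\varsigma^2)$ with $K/(288N)\le\varsigma^2\le1$. Let $F(u)=\mathbb E[\varphi|U_j=(\ell,u)]$. Given $e_{2\ell}$, the function $\varphi$ is within $\sqrt{2\mathcal E}$ in $L^2$ of both $F(u_j)$ and $\mathbb E[\varphi|V_j]$. Resampling $u_j$ given $v_j$ therefore yields
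$$\mathbb E\|F(u+\sqrt2\,\varsigma Z)-F(u)\|^2\le32\mathcal E,$$
with $u$ uniform and $Z$ an independent standard Gaussian. For every frequency $\omega$,
$$1-\cos\gamma\omega\le16\varsigma^{-2}(1-e^{-\varsigma^2\omega^2}).$$
Parseval's identity on the circle gives $\mathbb E\|F(u-\gamma)-F(u)\|^2\le C\mathcal E/\varsigma^2$. Consequently
$$\nu_0^2\le C(\varsigma^{-2}+\ell^3)\mathcal E\le C(N/K)\mathcal E,$$
which has mean at most $CI'/K$.

By (F2), shifting only $v_j$ by $\gamma$ at level $e_0$ changes the transcript law by at most $\vartheta$ on average. This shift turns $Q_0$ into $Q_1$, given $J=j$. It changes only Bob's factor in (F2), so the distance is the same if Alice's private variables $U_{<j}$ are also observed. This proves the claim for $U$. For $V$, use $\mathsf S^{-1}$ and shift only $u_j$.

*Step 2: column $J$ can be resampled.* Condition on $J$ and on the entries of $W$ outside row and column $J$. Average over the corresponding entries of $Z^A$ and $Z^B$, which act as private coins. If the $J$-th columns of $G^A,G^B$ are $\alpha^A,\alpha^B$, the transcript law is
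$$p(\pi;U,\alpha^A)\,q(\pi;V,\alpha^B).$$
The functions $p,q$ are the same under all four input laws.

Under $Q_\otimes$ and given $(U,V,W)$, the entry pairs of $(G^A,G^B)$ on and above the diagonal are independent. Each belongs to at most two columns. The chain rule thus gives
$$I(\alpha^A,\alpha^B;\Pi\mid U,V,W,J)\le2B'/N .$$
The squared canonical correlations between $(\alpha^A,\alpha^B)$ and column $J$ of $W$ equal $2K/(2K+1)$. By (F1) and (F4), the expected variance of $\sqrt{pq}$ over $(\alpha^A,\alpha^B)$ is at most $(2K+1)\,2B'/N$.

For a vector $\alpha$, define the event
$$\mathrm{Bad}_A(\alpha)=\{p(\Pi;U,\alpha)<0.95\,p(\Pi;U,\alpha^A)\}.$$
Let $\alpha'$ be an independent copy of $\alpha^A$. By (F2), $Q_\otimes(\mathrm{Bad}_A(\alpha'))\le CKB'/N$. This event depends only on $(J,\mathcal G,U,\Pi,\alpha')$. So (7) and Step 1 give
$$Q_1(\mathrm{Bad}_A(\alpha'))\le C\ell KB'/N+\vartheta. \tag{8}$$

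*Step 3: the resampled column can be taken to be $g^A$.* Under $Q_1$, condition on $\mathcal C=(J,\mathcal G,x,y,u)$. This fixes Alice's input and is independent of $g^A$. The pairs $(g_i^A,r_i)$ are then independent and Gaussian.

With $w=\sigma_{x_i}+1$ and $w'=\sigma_{y_i}+1$, we have
$$|\mathrm{Cov}(g_i^A,r_i)|=a\,|w-w'+w/K|\le2aw/K,\qquad \mathrm{Var}\,r_i\ge a^2w^2/K .$$
Their squared correlation is therefore at most $4/K$. The transcript depends on $g^A$ only through $r$, so (F4) gives
$$I(g^A;\Pi|\mathcal C)\le\frac4KI(r;\Pi|\mathcal C)\le\frac{4I'}K .$$
By Pinsker's inequality, (8) holds with $g^A$ in place of $\alpha'$, at an extra cost $\vartheta$. The same argument bounds the analogous event $\mathrm{Bad}_B(g^B)$, conditioning on $v$ instead of $u$.

*Step 4: conclusion.* The variables $J,U,V,g^A,g^B$ and the entries of $W$ outside row and column $J$ have the same joint law under $P$ and $Q_1$. Under $P$, the transcript law is $p(\pi;U,g^A)q(\pi;V,g^B)$. Outside the two bad events, this is at least $0.95^2$ times the transcript law under $Q_1$.

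By (7) and Step 1, the guess is correct under $Q_1$ with probability at most $4\ell/N+\vartheta$. Hence
$$P(\text{guess}\ne J)\ge0.95^2\big(1-C\ell KB'/N-5\vartheta\big).$$
This is at least $3/4$ for small $c$ and $d\ge(2sK_*)^C$. ∎

### D. All blocks

Cut the given protocol off at $B$ bits on inadmissible inputs. Let Alice append the position of the largest output entry in each block. By (6), the length is now $B_1\le4B\le4sK$.

Apply (F3) to a uniformly chosen block. This gives a one-block protocol with information cost at most $2B_1/s$ under $P$. It identifies $J$ with probability at least $0.95\cdot\frac23\cdot\frac78>0.55$.

After the transformation of Lemma 3, the success probability still exceeds $1/2$. Lemma 4 therefore forces
$$C(B_1/s+\log B_1)\log^2B_1\ge cK .$$
Finally, $\log B_1\le C\log(2sK)$, and (6) gives $\log B_1\le CB/s$. The theorem follows. ∎

## VI. Conclusions

For a fixed number $m\ge3$ of machines with strongly convex local losses, finding an exactly sparse minimizer in high dimension to constant relative error costs $sK_*$ bits, up to logarithmic factors. The upper bound also holds under local restricted strong convexity. It remains open whether polynomial-time local computation can attain it, and how the optimal total cost grows with $m$.
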